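# A Gap in the Extreme Eigenvectors of Principal Minors of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times p$ matrix with i.i.d. standardized sub-Gaussian entries, and let $W=X^\top X$. Among all $m\times m$ principal minors of $W$, select the one with the largest, or the smallest, eigenvalue. We ask what the corresponding eigenvector looks like. Suppose that $p/m\to\infty$ and $m\log(p/m)=o(n)$. We prove that its coordinates, multiplied by $\sqrt m$, follow a normal density from which the interval $(-1/\sqrt2,1/\sqrt2)$ has been removed. This holds for $m\gg\log\log p$ in the Gaussian case and for $m\gg\log p\log\log p$ in general. The entropy of the limit law gives the constant in a three-term expansion of both extreme eigenvalues. If the fourth moment of the entries is below three and $m$ is of order $\log p$, that moment enters the law through a quartic factor. We obtain the same results for Wigner matrices. In particular, for the GOE the bound $2\sqrt{m\log p}$ changes from false to true at $m\approx3.10\sqrt{\log p}$.

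## 1 Introduction

Random matrix theory describes both the eigenvalues and the eigenvectors of large matrices. For a white Wishart matrix or the Gaussian orthogonal ensemble (GOE), every eigenvector is uniform on the sphere, so its rescaled coordinates look like a standard normal sample. The same is true of any principal minor chosen in advance.

In high-dimensional statistics, the relevant minor is chosen by the data. Let $X$ be an $n\times p$ design matrix, $W=X^\top X$, and $W_S=(w_{ij})_{i,j\in S}$. The sparse Riesz condition (Zhang, 2010) and the restricted isometry property (Candès and Tao, 2005) are conditions on
$$T_{m,n,p}=\max_{|S|=m}\lambda_1(W_S),\qquad V_{m,n,p}=\min_{|S|=m}\lambda_m(W_S).$$
The eigenvectors attaining these values are the sparse signals that the design distorts most. The first of them is also what sparse principal component analysis returns on pure noise.

Cai, Jiang and Li (2021) found the leading behavior of these statistics for Gaussian entries and $m=o((\log p)^{1/3}/\log\log p)$. Hu, Keita and Fu (2023) allowed much larger minors. Their argument proves the following.

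*If the entries are standard normal and $m=o(n/\log p)$, then for every $\delta>0$ both $T_{m,n,p}/n$ and $V_{m,n,p}/n$ lie within $2(1+\delta)\sqrt{m\log p/n}$ of $1$, with probability tending to one.*

They gave analogous bounds, depending on $\eta=\operatorname{var}(x_{11}^2)$, for sub-Gaussian entries and for Wigner matrices. They also stated the bounds with $\delta=0$. For Gaussian entries, further upper bounds are due to Bah and Tanner (2014), and lower bounds to Li, Xu and Gu (2019). Dong, Jiang, Pham and Yao (2026) determined first-order limits for fixed $m$. For Gaussian Wigner matrices they also proved the asymptotic $2\sqrt{m\log(p/m)}$ when $m\to\infty$ and $m=o(p)$.

Finer results are known for fixed $m$. Jiang and Qi (2024) found the fluctuations for $m=2$. The work closest to ours is that of Feng, Tian, Wei and Yao (2022) on the GOE. They proved that the squared maximum, centered by $4m\log p+2(m-2)\log\log p$, has a Gumbel limit. They also proved that the maximizing eigenvector is asymptotically uniform on the set of unit vectors $u\in\mathbb R^m$ with
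$$\sum_{j\in A}u_j^2\le\sqrt{|A|/m}\quad\text{for all }A\subset\{1,\dots,m\}.\tag{1.1}$$

In this paper we determine the shape of the extreme eigenvectors when $m$ grows, up to and including the range $m=o(n/\log p)$. They have a gap: all but $o(m)$ coordinates have modulus at least $(1-o(1))/\sqrt{2m}$. Of the constraints (1.1), only this consequence is active in the limit, and the coordinates have maximal entropy subject to it. This gives the next two terms in the expansions of $T_{m,n,p}$ and $V_{m,n,p}$, with matching upper and lower bounds and without assuming normality. It also locates the threshold for the bound with $\delta=0$. To our knowledge, neither the limit law nor the expansion was known for growing $m$, even for the GOE.

The upper bound replaces the usual net by an integral over the sphere, a device used for large deviations by Guionnet and Husson (2020). The lower bound is a conditional second moment argument of the kind used for spiked models by Banks et al. (2018) and Perry et al. (2018). The main work is to carry out both with error $e^{o(m)}$, although the exponents have order $m\log(p/m)$.

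We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_r$ for the $\ell_r$ norm. The vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere. The symbol $o_p(1)$ denotes convergence to zero in probability, and "with high probability" means with probability tending to one.

Section 2 introduces the limit laws. Section 3 states the results, and Section 4 proves them.

## 2 Problem Setting

The entries $x_{ij}$ of $X$ are i.i.d. with a fixed law of mean $0$ and variance $1$. Limits are taken along an arbitrary sequence of triples $(n,p,m)$. Put
$$L=\log(p/m),\qquad \mathcal L=L+\tfrac12\log L,\qquad \mathcal I(\lambda)=\tfrac12(\lambda-1-\log\lambda).$$

For a unit vector $u$ indexed by an $m$-set $S$, define
$$\mu_u=\frac1m\sum_{j\in S}\delta_{\sqrt m\,u_j}.$$
Let $u^+$ be a unit eigenvector with eigenvalue $T_{m,n,p}$ of a minor attaining that value. Define $u^-$ in the same way from $V_{m,n,p}$. Signs and ties may be resolved by any measurable rule.

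For $\kappa\ge0$, define the probability measure
$$\mu_\kappa(dy)=Z_\kappa^{-1}\exp(-b_\kappa y^2-\kappa y^4)\,\mathbf 1\{y^2\ge1/2\}\,dy,$$
where $b_\kappa$ is chosen so that the second moment is $1$. This determines $b_\kappa$, because the second moment decreases continuously and strictly from $\infty$ to $1/2$ as the coefficient of $y^2$ increases. Finally, put
$$c_\kappa=1+\tfrac12\log\tfrac2\pi+b_\kappa+\log Z_\kappa.\tag{2.1}$$

## 3 Main Results

The Wishart results use the following condition.

**Assumption 1.** $m\to\infty$, $p/m\to\infty$, and $m\log(p/m)=o(n)$.

### 3.1 The Gaussian case

**Theorem 1.** *Suppose that Assumption 1 holds, the entries are standard normal, and $\log\log p=o(m)$. Then $V_{m,n,p}<n<T_{m,n,p}$ with high probability, and the following statements hold with $\kappa=0$:*
$$\mu_{u^+}\to\mu_\kappa\quad\text{and}\quad\mu_{u^-}\to\mu_\kappa\qquad\text{weakly in probability},\tag{3.1}$$
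$$\frac nm\,\mathcal I\Big(\frac{T_{m,n,p}}n\Big)=\mathcal L+c_\kappa+o_p(1),\qquad \frac nm\,\mathcal I\Big(\frac{V_{m,n,p}}n\Big)=\mathcal L+c_\kappa+o_p(1).\tag{3.2}$$

**Remark 1.** Let $\phi$ and $\bar\Phi$ be the standard normal density and tail, and let $z_0\approx1.266$ be the positive solution of $1+z\phi(z)/\bar\Phi(z)=2z^2$. Then $\mu_0$ is the law of $\xi/(\sqrt2z_0)$, where $\xi\sim N(0,1)$ is conditioned on $|\xi|\ge z_0$. Moreover,
$$c_0=1+z_0^2+\log\frac{2\sqrt2\,\bar\Phi(z_0)}{z_0}\approx1.131.$$
Without the gap, the same formulas would give the standard normal law and the constant $\frac32+\log2\approx2.193$.

### 3.2 The general case

**Assumption 2.** $\mathbb Ee^{t_0x_{11}^2}<\infty$ for some $t_0>0$. We write $\eta=\operatorname{var}(x_{11}^2)$.

This is equivalent to the exponential moment condition of Hu, Keita and Fu (2023).

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

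*(i) If $0\le\eta<2$ and $(2-\eta)L/(2m)\to\kappa\in[0,\infty)$, the conclusions of Theorem 1 hold with this $\kappa$.*

*(ii) If $\eta\ge2$ and $\log p\log\log p=o(m)$, they hold with $\kappa=0$.*

**Remark 2.** The eigenvector law and all three terms are therefore universal for $m\gg\log p\log\log p$. They are not universal for $m\asymp\log p$. For example, Rademacher entries with $m\sim\beta\log p$ give $\kappa=1/\beta$. We do not prove that the factor $\log\log p$ in (ii) is necessary.

### 3.3 Wigner matrix case

Let $\tilde W$ be a symmetric $p\times p$ matrix with independent entries on and above the diagonal. These are $N(0,\eta)$ on the diagonal, with $\eta>0$, and $N(0,1)$ above it. Define $\tilde T_{m,p}$, $\tilde V_{m,p}$ and $u^\pm$ from $\tilde W$ as before.

**Theorem 3.** *Let $m\to\infty$ and $p/m\to\infty$. Suppose that one of the following holds:*

*(i) $\eta<2$ and $(2-\eta)L/(2m)\to\kappa\in[0,\infty)$;*

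*(ii) $\eta=2$, $\log\log p=o(m)$, and $\kappa=0$;*

*(iii) $\eta>2$, $\log p\log\log p=o(m)$, and $\kappa=0$.*

*Then (3.1) holds, and each of $\tilde T_{m,p}$ and $-\tilde V_{m,p}$ equals*
$$2\sqrt{m\Big(\log\frac pm+\frac12\log\log\frac pm+c_\kappa+o_p(1)\Big)}.$$

For $\eta=2$, Theorem 3(i) of Hu, Keita and Fu (2023) states that the event
$$\mathcal B=\{-2\sqrt{m\log p}\le\tilde V_{m,p}\le\tilde T_{m,p}\le2\sqrt{m\log p}\}$$
has probability tending to one. Their proof gives this with an additional factor $1+\delta$. For fixed $m\ge3$, the result of Feng et al. (2022) shows that the factor is needed. The next corollary shows where it stops being needed.

**Corollary 1.** *In case (ii) of Theorem 3,*
$$\mathbb P(\mathcal B)\to\begin{cases}1,&\text{if }\liminf m/\sqrt{\log p}>e^{c_0}\approx3.10,\\0,&\text{if }\limsup m/\sqrt{\log p}<e^{c_0}.\end{cases}$$
*In the setting of Theorem 1, if $m\log^3p=o(n)$, the same dichotomy holds for the Wishart bound in Section 1 with $\delta=0$.*

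Dong et al. (2026, Theorem 5) proved that $\tilde T_{m,p}/\sqrt p$ converges in probability to a constant $\mathcal E(\alpha)$ when $m/p\to\alpha\in(0,1]$. They showed that $\mathcal E(\alpha)^2\sim4\alpha\log(1/\alpha)$ as $\alpha\to0$. We obtain two more terms.

**Corollary 2.** *As $\alpha\to0$,*
$$\frac{\mathcal E(\alpha)^2}{4\alpha}=\log\frac1\alpha+\frac12\log\log\frac1\alpha+c_0+o(1).$$

## 4 Technical Proofs

Theorems 1 and 2 are proved together. In every case, $\log L=o(m)$ and $(2-\eta)L/(2m)\to\kappa$. In Theorem 2 we also have $L=O(m)$, and in its part (ii) we have $\log p\log m=o(m)$. Constants $c,C>0$ may depend on the entry law and on parameters declared fixed. Terms $o(\cdot)$ and $O(\cdot)$ are deterministic and uniform in the vectors and index sets involved.

Fix $\sigma\in\{1,-1\}$ and put
$$M=\frac{\sigma(W-nI_p)}{\sqrt n},\quad H(v)=v^\top Mv,\quad U=\max_{|S|=m}\lambda_1(M_S),\quad N_k=\max_{|S|=k}\|M_S\|.$$
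Thus $n+\sigma\sqrt nU$ is $T_{m,n,p}$ for $\sigma=1$ and $V_{m,n,p}$ for $\sigma=-1$. Let $\zeta_v=\sum_jv_jx_{1j}$. To a real number $\theta$ we associate $t=\sigma\theta/(2\sqrt n)$. Then $\theta H(v)/2$ is a sum of $n$ independent copies of $t(\zeta_v^2-\|v\|^2)$. We always have $|\theta|\le3\sqrt{mL}$, so $t\to0$. Define
$$\Lambda(t)=-t-\tfrac12\log(1-2t),\qquad J(\lambda)=n\,\mathcal I(1+\sigma\lambda/\sqrt n).$$

For a fixed real $d$, the *parameters of level $d$* are the solution $\lambda^*>0$ of $J(\lambda^*)=m(\mathcal L+d)$ and the number $\theta=2J'(\lambda^*)$. Direct calculation gives $(1-2t)^{-1}=1+\sigma\lambda^*/\sqrt n$ and $\lambda^*\sim\theta\sim2\sqrt{mL}$. It also gives, for fixed $r$,
$$\frac\theta2\lambda^*-n\Lambda(t)=m(\mathcal L+d),\qquad J\Big(\lambda^*+\frac{2rm}\theta\Big)=m(\mathcal L+d+r)+o(m).\tag{4.1}$$

We use three standard facts. First, $\log\binom pm=m(L+1)+o(m)$. Second, the volume $\omega_k$ of the unit ball in $\mathbb R^k$ is at most $(2\pi e/k)^{k/2}$, and equals this up to a factor $e^{o(k)}$. Third, suppose that $y_1,\dots,y_N\in\mathbb R^k$ are i.i.d. and $\sup_{\|v\|=1}\mathbb Ee^{c\langle v,y_1\rangle^2}\le C$. Bernstein's inequality and a net give (see Vershynin, 2012, Remark 5.40)
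$$\mathbb P\Big(\Big\|\sum_{i=1}^N(y_iy_i^\top-\mathbb Ey_iy_i^\top)\Big\|>C'(\sqrt{Nr}+r)\Big)\le2e^{-r},\qquad r\ge k.\tag{4.2}$$
Take $r=2k\log(ep/k)$ and sum over supports. For a suitable $C_1$, it follows that
$$\Omega=\{N_k\le C_1\sqrt{k\log(ep/k)}\text{ for all }1\le k\le m\}$$
holds with high probability.

We write $\mathbb S_S$ for the unit sphere of $\mathbb R^S$ and $dv$ for its unnormalized surface measure. Lemmas 1–3 lead to the upper bound, and Lemmas 4–7 to the lower bound.

**Lemma 1.** *Let $w_j$ be finitely many vectors in $\mathbb R$ or $\mathbb R^2$ with $\sum\|w_j\|^2\le2$. Let $Y=\sum w_jy_j$, where the $y_j$ are independent and each is standard normal or distributed as $x_{11}$. Obtain $Y'$ by replacing the $y_j$ with $j\in D$ by independent standard normals. Put $\tau_r(D)=\sum_{j\in D}\|w_j\|^r$ and $\tau_3=\sum_j\|w_j\|^3$. Suppose that the partial derivatives of a smooth function $F$ of orders $3$ to $6$ are bounded by $\beta e^{c\|y\|^2}$, with $c$ sufficiently small.*

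*(a) If $F$ is odd, then $|\mathbb EF(Y)|\le C\beta\tau_3$. This uses only the bound on third derivatives.*

*(b) If $F$ is even, then $|\mathbb EF(Y)-\mathbb EF(Y')|\le C\beta(\tau_4(D)+\tau_3(D)\tau_3)$.*

*Proof.* We use Lindeberg's method and replace one variable at a time. Expand around the sum $Y_{(j)}$ with the $j$th term omitted. The terms of order at most two cancel in expectation. All the sums are uniformly sub-Gaussian, so a Taylor remainder of order $r\in\{3,4\}$ has expectation $O(\beta\|w_j\|^r)$.

For (a), take $r=3$ and replace every variable. The Gaussian expectation is zero. For (b), take $r=4$. The third partial derivatives of $F$ are odd, so by (a) their expectations at $Y_{(j)}$ are $O(\beta\tau_3)$. Sum over $j\in D$. ∎

**Lemma 2.** *Let $v$ be a unit vector with at most $m$ nonzero coordinates. Then*
$$\log\mathbb Ee^{\theta H(v)/2}=n\Lambda(t)+\frac{\theta^2}8(\eta-2+o(1))\|v\|_4^4,\tag{4.3}$$
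*where the last term is absent for Gaussian entries. Also,*
$$\log\mathbb E[e^{\theta H(v)/2}\mathbf 1_\Omega]\le n\Lambda(t)+C\log p\log m.\tag{4.4}$$

*Proof.* We have $\mathbb E\zeta_v^4=3+(\eta-2)\|v\|_4^4$ and $\|v\|_3^6\le\|v\|_4^4$. Apply Lemma 1(b) to $e^{ty^2}-t^2y^4/2$, with $\beta=O(|t|^3)$. This gives
$$\mathbb Ee^{t\zeta_v^2}=(1-2t)^{-1/2}+\frac{t^2}2(\eta-2+O(t))\|v\|_4^4,$$
and (4.3) follows.

For (4.4), order the coordinates by decreasing modulus and put $s_k=\sum_{j\le k}v_j^2$. Let $k\le m$ be the largest index such that
$$|\theta|s_k\ge4C_1\sqrt{k\log(ep/k)},$$
with $k=0$ if there is none. Put $A=\{1,\dots,k\}$, $B=\{k+1,\dots,m\}$ and $s=s_k$. The choice of $k$ and the inequality $v_j^2\le s_j/j$ give
$$\tfrac12|\theta H(v_A)|\le\frac{\theta^2s^2}8\ \text{ on }\Omega,\qquad \theta^2\|v_B\|_4^4\le16C_1^2\sum_{j\le m}\frac{\log(ep)}j.\tag{4.5}$$

Let $F(y_1,y_2)=\exp\{t(y_2^2+2y_1y_2-(1-s))\}$. By Lemma 1(b), making the variables in $B$ Gaussian changes $\mathbb EF(\zeta_{v_A},\zeta_{v_B})$ by at most
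$$Ct^2\big(\|v_B\|_4^4+s\|v_B\|_4^2\big)\le C't^2\|v_B\|_4^4+t^2s^2/4.$$
After this replacement, the expectation is $e^{\Lambda(t-ts)}\,\mathbb Ee^{\alpha\zeta_{v_A}^2}$, where $\alpha=t\Lambda'(t-ts)=O(t^2)$. Since $\Lambda''(0)=2$, its logarithm is at most
$$\Lambda(t-ts)+ts\Lambda'(t-ts)+C\alpha^2s^2=\Lambda(t)-(1+O(t))t^2s^2.$$
Consequently,
$$\log\mathbb Ee^{\theta(H(v)-H(v_A))/2}\le n\Lambda(t)-\theta^2s^2/8+C\theta^2\|v_B\|_4^4.$$
Together with (4.5), this proves (4.4). ∎

Use (4.4) in Theorem 2(ii), and (4.3) in the other cases. We get
$$\log\mathbb E[e^{\theta H(v)/2}\mathbf 1_\Omega]\le n\Lambda(t)-\kappa_nm^2\|v\|_4^4+o(m),\tag{4.6}$$
where $\kappa_n\ge0$, and $\kappa_n\to\kappa$ if $\theta\sim2\sqrt{mL}$.

This already gives a first-order bound. Fix $\rho\in(0,1]$ and a small $\varepsilon>0$, and let $k\le m$ satisfy $k\sim\rho m$. Put $r=(2\sqrt\rho+\varepsilon)\sqrt{mL}$. Taking $\theta=\pm r$ in (4.6) gives $\mathbb P(\Omega,|H(v)|\ge r)\le2e^{-(1+o(1))r^2/4}$. There are $e^{(1+o(1))kL}$ supports of size $k$. Each has a net of at most $(1+2/\varepsilon)^k$ unit vectors on which $\max|H|\ge(1-2\varepsilon)\|M_S\|$. A union bound therefore yields
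$$N_k\le(2\sqrt\rho+o_p(1))\sqrt{mL}.\tag{4.7}$$

**Lemma 3.** *Let $\lambda^*,\theta$ be the parameters of level $c_\kappa$. Fix $\varepsilon>0$ and a bounded Lipschitz function $\psi$, and put*
$$\Gamma(\psi)=\log\Big(Z_\kappa^{-1}\int_{\mathbb R}e^{\psi(y)-b_\kappa y^2-\kappa y^4}\,dy\Big).$$
*With high probability, every $m$-set $S$ and every unit top eigenvector $u$ of $M_S$ satisfy*
$$\frac\theta{2m}\big(\lambda_1(M_S)-\lambda^*\big)+\int\psi\,d\mu_u\le\Gamma(\psi)+\varepsilon.$$

*Proof.* Consider
$$\Xi=\sum_{|S|=m}\int_{\mathbb S_S}\exp\Big\{\frac\theta2H(v)+m\int\psi\,d\mu_v\Big\}\,dv.$$
If $y=r\sqrt m\,v$ with $1-1/m\le r\le1$, then
$$\sum_j\big(\psi(y_j)-b_\kappa y_j^2-\kappa_ny_j^4\big)\ge m\int\psi\,d\mu_v-b_\kappa m-\kappa_nm^2\|v\|_4^4-C.$$
Exponentiate, integrate over this shell in polar coordinates, and enlarge the shell to $\mathbb R^S$. The integral over $\mathbb R^S$ factorizes. By (4.6) and dominated convergence as $\kappa_n\to\kappa$,
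$$\log\mathbb E[\Xi\mathbf 1_\Omega]\le n\Lambda(t)-\frac m2\log m+m\big(L+1+b_\kappa+\log Z_\kappa+\Gamma(\psi)\big)+o(m).\tag{4.8}$$

For a lower bound on $\Xi$, fix $S$ and $u$ and write $\lambda_1=\lambda_1(M_S)$. Keep only the cap
$$v=\sqrt{1-\|z\|^2}\,u+z,\qquad z\perp u,\quad\|z\|^2\le m/\theta^2.$$
Its area is at least $\omega_{m-1}(m/\theta^2)^{(m-1)/2}\ge(2\pi e/\theta^2)^{m/2}e^{-o(m)}$. On the cap, $\int\psi\,d\mu_v=\int\psi\,d\mu_u+o(1)$. By rotational symmetry about $u$, the average of $H$ over the cap is at least
$$\lambda_1-\frac m{\theta^2}\Big(\lambda_1-\frac{\operatorname{tr}M_S-\lambda_1}{m-1}\Big).$$
On $\Omega$ we have $|\operatorname{tr}M_S|\le mN_1=o(m\theta)$. By (4.7), with high probability $\lambda_1\le(1+o(1))\theta$ for all $S$. Jensen's inequality then gives, simultaneously for all $S$ and $u$,
$$\log\Xi\ge\frac\theta2\lambda_1+m\int\psi\,d\mu_u+\frac m2\log\frac{2\pi}{\theta^2}-o(m).$$
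Compare this with (4.8) using Markov's inequality. The claim follows from (2.1), (4.1) and $\theta^2\sim4mL$. ∎

We next construct a large set of vectors that satisfy (1.1) with room to spare.

**Lemma 4.** *Fix $\delta>0$. There are constants $1/2<a<K$, $h$ and $q$ with*
$$h-\kappa q\ge b_\kappa+\log Z_\kappa-\delta,$$
*and a continuous function $\bar s$ with $\bar s(\rho)<\sqrt\rho$ on $(0,1)$, for which the following holds. For large $m$, there is a subset $\mathcal C$ of the unit sphere of $\mathbb R^m$, invariant under permutations and sign changes, with area $|\mathcal C|\ge m^{-m/2}e^{mh-o(m)}$. Every $v\in\mathcal C$ satisfies, for all $j$ and $A$,*
$$a\le mv_j^2\le K,\qquad m\|v\|_4^4=q+o(1),\qquad\|v_A\|^2\le\bar s(|A|/m)+o(1).$$

*Proof.* For $1/2<a'<1<K'$, let $\nu$ have density $f(y)=Z^{-1}e^{-by^2-\kappa y^4}$ on $\{a'\le y^2\le K'\}$, with $b$ chosen to give second moment $1$. Put $h=-\int f\log f$ and $q=\int y^4d\nu$. Then $h-\kappa q=b+\log Z$. As $a'\downarrow1/2$ and $K'\uparrow\infty$, monotonicity in $b$ and dominated convergence give $b\to b_\kappa$ and $Z\to Z_\kappa$. Fix $a',K'$ so that the required inequality holds, and take $a\in(1/2,a')$ and $K>K'$. Define
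$$\bar s(\rho)=\min_{\tau\ge0}\Big\{\rho\tau+\int(y^2-\tau)_+\,d\nu\Big\}.$$

Let $g$ be the density of $y^2$ under $\nu$, and let $g_0(r)=\mathbf 1\{r\ge1/2\}/(2r^3)$. Both are probability densities with mean $1$. On $[a',K']$,
$$\log(g/g_0)=\tfrac52\log r-br-\kappa r^2+\text{constant},$$
which is strictly concave. Hence $\{g>g_0\}$ is an interval, and $g\ne g_0$ almost everywhere on $(1/2,\infty)$. For $\tau>1/2$, let $l$ be the affine function agreeing with $(r-\tau)_+$ at the ends of that interval. By convexity,
$$\int(r-\tau)_+(g-g_0)\,dr=\int\big((r-\tau)_+-l(r)\big)(g-g_0)\,dr<0.$$
The inequality is strict because $(r-\tau)_+$ is not affine on $(1/2,\infty)$. Since $\int(r-\tau)_+g_0\,dr=1/(4\tau)$, the choice $\tau=1/(2\sqrt\rho)$ gives $\bar s(\rho)<\sqrt\rho$.

Let $\epsilon_m\to0$ slowly. Let $E$ consist of the $y\in(\operatorname{supp}\nu)^m$ for which the empirical law of the $y_j^2$ is within $1$-Wasserstein distance $\epsilon_m$ of $g(r)\,dr$. Then $\nu^{\otimes m}(E)\to1$. On $E$ we have $\prod_jf(y_j)=e^{-mh+o(m)}$ and $\|y\|^2=m+o(m)$. Thus $E$ has volume $e^{mh+o(m)}$.

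Take $\mathcal C=\{y/\|y\|:y\in E\}$. The area bound follows from polar coordinates. The coordinate bounds and the fourth moment follow from the definition of $E$. The last property follows from $\|v_A\|^2\le\tau|A|/m+\int(y^2-\tau)_+d\mu_v$. ∎

In Lemmas 5–7, fix $\delta$, the objects of Lemma 4, a number $a_0\in(1/2,a)$, and the parameters $\lambda^*,\theta$ of some level $d$. Let $\mathcal C_S$ be the copy of $\mathcal C$ in $\mathbb S_S$. For $u\in\mathcal C_S$, define
$$\ell_u=\frac{e^{\theta H(u)/2}}{\mathbb Ee^{\theta H(u)/2}},\qquad d\mathbb Q_u=\ell_u\,d\mathbb P.$$
Put $R=\min(|t|^{-1/4},m^{1/4})$, so that $R\to\infty$.

**Lemma 5.** *For $u\in\mathcal C_S$, there is an event $G_u$, determined by the columns $X_S$, with $\mathbb Q_u(G_u)\ge cL^{-1/2}$. If $m/L\to\infty$, then $\mathbb Q_u(G_u)=1-o(1)$. On $G_u$ the following hold.*

*(a) $\|M_S-\theta uu^\top\|=o(\theta)$ and $|\lambda_1(M_S)-\lambda^*-m/\theta|\le2\delta m/\theta$.*

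*(b) A unit top eigenvector $\hat u$ of $M_S$ satisfies $\|\hat u-u\|=o(1)$, and $\|\hat u_B\|^2\ge a_0|B|/m-o(1/L)$ for all $B\subset S$.*

*(c) $\sum_i(Xv)_i^2\,\mathbf 1\{|(Xv)_i|>R\}=o(n)$ for all $v\in\mathbb R^S$ with $\|v\|\le1$.*

*Proof.* Write $\mathbb Q=\mathbb Q_u$. Under $\mathbb Q$ the rows are i.i.d. The density of one row is $1+t(\zeta_u^2-1)+O(t^2)$ in $L^2(\mathbb P)$. In particular, (4.2) applies under $\mathbb Q$.

*Step 1: the value $H(u)$.* Its $\mathbb Q$-mean is $\lambda^*$ for Gaussian entries. In general, Lemma 1(b), applied to $y^2e^{ty^2}$ and $e^{ty^2}$, shows that the mean is $\lambda^*+O(\sqrt{L/m})$. Recall that $L=O(m)$ in Theorem 2. The variance is $2+o(1)$. Let
$$E_1=\{|H(u)-\lambda^*|\le\delta m/\theta\}.$$
Since $n^{-1/2}=o(m/\theta)$, the Berry–Esseen theorem gives $\mathbb Q(E_1)\ge c\min(1,\sqrt{m/L})$. It also gives $\mathbb Q(E_1)\to1$ if $m/L\to\infty$.

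*Step 2: norm bounds.* For a unit vector $v\in\mathbb R^S$,
$$\operatorname{cov}(\zeta_u^2,\zeta_v^2)=2\langle u,v\rangle^2+(\eta-2)\sum_ju_j^2v_j^2.$$
Hence $\mathbb E_{\mathbb Q}\zeta_v^2=1+2t\langle u,v\rangle^2+o(t)$. By (4.2), $\|M_S-\theta uu^\top\|=o(\theta)$ outside an event of probability $2e^{-m}$.

In that case $\|Xv\|^2\le2n$ for $\|v\|\le1$, so at most $n'=\lceil2n/R^2\rceil$ coordinates of $Xv$ exceed $R$ in modulus. Apply (4.2) to every set of $n'$ rows, with $r=m+\log\binom n{n'}=o(n)$. Outside another event of probability $2e^{-m}$, all these submatrices of $X_S$ have squared norm $o(n)$. This gives (c).

*Step 3: the off-diagonal block.* Let $P$ be the projection onto $u^\perp$ in $\mathbb R^S$, and put $g=PM_Su$. With a suitable $o(m)$ term, let
$$E_2=\{\|g\|^2=m+o(m),\ \|g\|_4^4\le m\sqrt L\}.$$
We claim that $\mathbb Q(E_2\mid E_1)\to1$. For Gaussian entries this holds because, given $Xu$, the vector $g$ has law $N(0,\|Xu\|^2P/n)$. In Theorem 2 we have $\mathbb Q(E_1)\ge c$, so it suffices to prove $\mathbb Q(E_2)\to1$.

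The vector $\sigma\sqrt n\,g$ is a sum of $n$ independent copies of the vector with coordinates $\xi_j=\zeta_u(x_{1j}-u_j\zeta_u)$. Put $f(y)=ye^{ty^2}$ and $\zeta'=\zeta_u-u_jx_{1j}$. Taylor's formula gives
$$\mathbb E[x_{1j}f(\zeta_u)]=u_j\mathbb Ef'(\zeta')+\tfrac12u_j^2\,\mathbb Ex_{11}^3\,\mathbb Ef''(\zeta')+O(|t|m^{-3/2}).$$
Here $\mathbb Ef'(\zeta')=\mathbb Ef'(\zeta_u)+O(|t|/m)$, and Lemma 1(a) gives $\mathbb Ef''(\zeta')=O(|t|m^{-1/2})$. The left side is therefore $u_j\mathbb Ef'(\zeta_u)+O(|t|m^{-3/2})$. The projection $P$ removes the multiple of $u$ and has bounded norm on $\ell_\infty$. Thus $\mathbb E_{\mathbb Q}g_j=O(\theta m^{-3/2})=o(1)$.

Also, $\mathbb E_{\mathbb Q}\xi_j\xi_k=\mathbf 1\{j=k\}+o(1)$ and $\mathbb E_{\mathbb Q}\xi_j^4\le C$. It follows that $\mathbb E_{\mathbb Q}g_j^2=1+o(1)$, $\mathbb E_{\mathbb Q}g_j^4\le C$, and $\operatorname{cov}_{\mathbb Q}(g_j^2,g_k^2)=o(1)$ for $j\ne k$. The inequalities of Chebyshev and Markov prove the claim.

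*Step 4: the eigenpair.* Let $G_u$ be the intersection of $E_1$, $E_2$ and the two good events of Step 2. The probability bounds follow because $e^{-m}=o(L^{-1/2})$.

On $G_u$ we have $\lambda_1\sim\theta$ and $\|PM_SP\|=o(\theta)$. The eigenvalue equation shows that $\hat u$ is proportional to $u+z$, where
$$z=(\lambda_1-PM_SP)^{-1}g,\qquad\|z-g/\theta\|=o(L^{-1/2}).$$
It also gives $\lambda_1=H(u)+\langle g,z\rangle=H(u)+(1+o(1))m/\theta$. This proves (a), and $\|\hat u-u\|=o(1)$.

If $|B|=\rho m$, then $\|g_B\|^2\le|B|^{1/2}\|g\|_4^2$. Hence
$$\|z_B\|^2\le C\sqrt\rho\,L^{-3/4}+o(1/L)\le C(\rho L^{-1/4}+L^{-5/4})+o(1/L)=o(\rho+1/L).$$
Now use $\|u_B+z_B\|^2\ge(1-\epsilon)a\rho-\epsilon^{-1}\|z_B\|^2$ with a small fixed $\epsilon$. This proves (b). ∎

**Lemma 6.** *Let $u\in\mathcal C_S$, $v\in\mathcal C_{S'}$ and $k=|S\cap S'|$. There is a constant $C_2$, depending only on $K$ and the entry law, such that*
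$$\mathbb E\ell_u\ell_v\le\exp\{C_2L(m\langle u,v\rangle^2+k/m)\}.$$

*Proof.* Put $f(y)=e^{ty^2}-1$ and $r=\langle u,v\rangle$. Since the rows are independent and $nt^2\sim mL$, it suffices to show that
$$|\operatorname{cov}(f(\zeta_u),f(\zeta_v))|\le Ct^2(r^2+k/m^2).$$
Apply Lemma 1(b) to $f(y_1)f(y_2)$ and to each factor. Making the variables in $S\cap S'$ Gaussian changes the covariance by $O(t^2k/m^2)$.

The two sums now depend on each other only through a Gaussian pair with covariance $r$. Let $\Psi(r')$ be the expectation of the product when that covariance is changed to $r'$ between $0$ and $r$, with the variances kept fixed. By Gaussian integration by parts, each derivative of $\Psi$ differentiates both factors once. Thus $\Psi''=O(t^2)$. At $r'=0$ the sums are independent and $f'$ is odd, so Lemma 1(a) gives $\Psi'(0)=O(t^2/m)$. Therefore
$$|\Psi(r)-\Psi(0)|\le Ct^2(|r|/m+r^2).$$
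Finally, $|r|\le Kk/m$. ∎

**Lemma 7.** *Let $u\in\mathcal C_S$, $v\in\mathcal C_{S'}$ and $A=S\cap S'$. On $G_u$, put $s=\|\hat u_A\|^2$ and $w=1-\|v_A\|^2$. Let $z$ be the component of $v_A$ orthogonal to $\hat u_A$. Then*
$$\log\mathbb E[e^{\theta H(v)/2}\mid X_S]\le\frac\theta2\lambda_1(M_S)-(1-o(1))\frac{\theta^2}4\big(1-s^2+2s\|z\|^2\big)+o(\theta^2)w.$$

*Proof.* Put $y=Xv_A$ and $\zeta_i=(Xv_{S'\setminus S})_i$. The $\zeta_i$ are independent of each other and of $X_S$, and
$$\frac\theta2H(v)=\frac\theta2H(v_A)+t\sum_i\xi_i,\qquad\xi_i=2y_i\zeta_i+\zeta_i^2-w.$$
Condition on $X_S$. Since $\|v\|_\infty^2\le K/m$, the variable $\xi_i$ has mean zero and variance
$$4y_i^2w+2w^2+O\big(w(1+|y_i|)/\sqrt m\big).$$

If $|y_i|\le R$, its sub-exponential norm is $O(R\sqrt w)$. As $|t|R^3\to0$ and $R/\sqrt m\to0$, we get
$$\log\mathbb Ee^{t\xi_i}\le t^2w(2y_i^2+w+o(1)).$$
If $|y_i|>R$, the Cauchy–Schwarz inequality gives $\log\mathbb Ee^{t\xi_i}\le Ct^2wy_i^2$. Lemma 5(a) gives $\|y\|^2=n(1-w)+o(n)$. Using Lemma 5(c), we conclude that
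$$\sum_i\log\mathbb Ee^{t\xi_i}\le\frac{\theta^2}4w(2-w+o(1)).$$

Put $\alpha=\langle\hat u,v_A\rangle$, so that $\alpha^2=s(1-w-\|z\|^2)$. All eigenvalues of $M_S$ other than the first are $o(\theta)$. Hence
$$H(v_A)\le\lambda_1(M_S)-(1-o(1))\theta(1-\alpha^2).$$
The lemma follows from the identity
$$2(1-\alpha^2)-w(2-w)=1-s^2+2s\|z\|^2+(1-w-s)^2.\qquad∎$$

### 4.1 Proof of Theorems 1 and 2

**The lower bound.** Fix $\delta\in(0,1/2)$ and use the parameters of level $d=c_\kappa-\frac12-3\delta$. Choose $\varepsilon>0$ so small that
$$3K\varepsilon\le\tfrac12,\qquad a_0(2-3K\varepsilon)>1,\qquad C_2(K^2+1)\varepsilon\le\tfrac14.\tag{4.9}$$
The middle condition can be met because $a_0>1/2$. This is where the gap enters the lower bound.

Let $\Pi$ be the law obtained by choosing a uniform $m$-set $S$ and then a uniform $u\in\mathcal C_S$. Put
$$\mathcal Z=\int\frac{\ell_u\mathbf 1_{G_u}}{\mathbb Q_u(G_u)}\,\Pi(du),\qquad\gamma=\inf_u\mathbb Q_u(G_u)\ge cL^{-1/2}.$$
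Then $\mathbb E\mathcal Z=1$. We show that $\mathbb E\mathcal Z^2\le1+o(1)$ by splitting the double integral according to $k=|S\cap S'|$. Under $\Pi\otimes\Pi$, the probability $P_k$ of overlap $k$ satisfies
$$P_k\le\binom mke^{-kL},\qquad\sum_kkP_k=me^{-L}.$$
By independence, the pairs with $k=0$ contribute exactly $P_0$.

*Small overlaps: $1\le k\le\varepsilon m$.* Drop the indicators and use Lemma 6. Given the supports and the moduli of the coordinates, $\langle u,v\rangle$ is a Rademacher sum with variance at most $K^2k/m^2$. So the average of $e^{\alpha\langle u,v\rangle^2}$ is at most $(1-2\alpha K^2k/m^2)^{-1/2}$ whenever $\alpha\ge0$ and the bracket is positive.

Put $k_0=m/(4C_2K^2L)$. For $k\le k_0$, the average of $\mathbb E\ell_u\ell_v$ is therefore at most $1+CLk/m$. For $k_0<k\le\varepsilon m$, the bound $|\langle u,v\rangle|\le Kk/m$ and (4.9) give $\mathbb E\ell_u\ell_v\le e^{kL/4}$, while $P_k\le(CLe^{-L})^k$. The total contribution of small overlaps is at most
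$$\gamma^{-2}\big(1-P_0+CLe^{-L}+e^{-L/2}\big)=\gamma^{-2}(1-P_0)+o(1).\tag{4.10}$$

For the remaining overlaps, drop $\mathbf 1_{G_v}$ and condition on $X_S$. Their contribution is at most $\gamma^{-1}$ times the supremum, over $u$ and over $G_u$, of
$$\int_{k>\varepsilon m}\mathbb E[\ell_v\mid X_S]\,\Pi(dv).\tag{4.11}$$
By (4.3), $\log\mathbb Ee^{\theta H(v)/2}=n\Lambda(t)-\kappa qm+o(m)$ for $v\in\mathcal C_{S'}$. Lemma 5(a), Lemma 7 and (4.1) now give, on $G_u$,
$$\begin{aligned}\log\mathbb E[\ell_v\mid X_S]\le{}&m(\mathcal L+c_\kappa+\kappa q-2\delta)+o(m)\\&-(1-o(1))\frac{\theta^2}4\big(1-s^2+2s\|z\|^2\big)+o(\theta^2)w.\end{aligned}\tag{4.12}$$

*Intermediate overlaps: $\varepsilon m<k\le(1-\varepsilon)m$.* The right side of (4.12) is at most $mL(s^2+o(1))$. Lemmas 4 and 5(b) give $s\le\bar s(k/m)+o(1)$. By compactness, (4.12) is thus at most $kL-\varepsilon_1mL$ for a fixed $\varepsilon_1>0$. These overlaps contribute at most $2^me^{-\varepsilon_1mL}\le e^{-m}$ to (4.11).

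*Large overlaps: $j=m-k<\varepsilon m$.* Here $w\le Kj/m$. By Lemma 5(b),
$$a_0j/m-o(1/L)\le1-s\le2Kj/m+o(1)\le3K\varepsilon.$$
Hence (4.9) gives a fixed $\varepsilon_2>0$ with
$$-(1-o(1))\frac{\theta^2}4(1-s^2)+o(\theta^2)w\le-(1+\varepsilon_2)jL+o(m).$$

It remains to integrate the term containing $z$. This vector is the projection of $v$ onto a subspace of dimension $m-j-1$. For $\alpha>0$, the integral of $e^{-\alpha\|z\|^2}$ over the sphere is at most $m$ times its integral over the unit ball. It is therefore at most $m\,\omega_{j+1}(\pi/\alpha)^{(m-j-1)/2}$. Take $\alpha=(1-o(1))\theta^2s/2$, and use $s^{-m/2}\le e^{2Kj+o(m)}$ and $\log\theta=o(m)$. We obtain
$$\int_{\mathbb S_{S'}}e^{-\alpha\|z\|^2}dv\le\Big(\frac{2\pi}{\theta^2}\Big)^{m/2}\Big(\frac{CLm}j\Big)^{j/2}e^{o(m)},$$
where a power with exponent $0$ is read as $1$.

The number of sets $S'$ with a given $j$ is $\binom mj\binom{p-m}j\le(em/j)^{2j}e^{jL}$. The factors depending on $j$ therefore sum to at most
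$$\sum_{0\le j<\varepsilon m}\Big(C\sqrt L\,e^{-\varepsilon_2L}(m/j)^{5/2}\Big)^j=e^{o(m)}.$$
Indeed, each term has the form $(\epsilon m/j)^{5j/2}\le e^{5\epsilon m/(2e)}$ with the same $\epsilon\to0$. The contribution of large overlaps to (4.11) is thus at most
$$\frac{(2\pi/\theta^2)^{m/2}}{\binom pm|\mathcal C|}\,e^{m(\mathcal L+c_\kappa+\kappa q-2\delta)+o(m)}\le e^{m(b_\kappa+\log Z_\kappa-h+\kappa q-2\delta)+o(m)}\le e^{-\delta m+o(m)}.$$

Since $\gamma^{-1}=e^{o(m)}$, the intermediate and large overlaps contribute $o(1)$ to $\mathbb E\mathcal Z^2$. With (4.10), this gives
$$\mathbb E\mathcal Z^2\le1+(\gamma^{-2}-1)(1-P_0)+o(1).$$
Along a subsequence with $m\ge L^2$, we have $\gamma\to1$. Along one with $m<L^2$, we have $1-P_0\le L^2e^{-L}$ and $\gamma^{-2}\le CL$. In both cases the middle term tends to zero.

Therefore $\mathbb P(\mathcal Z>0)\ge1/\mathbb E\mathcal Z^2\to1$. If $\mathcal Z>0$, some $G_u$ occurs, and then $U\ge\lambda^*+(1-2\delta)m/\theta>0$. By (4.1), $J(U)\ge m(\mathcal L+c_\kappa-4\delta)+o(m)$.

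From now on, let $\lambda^*,\theta$ be the parameters of level $c_\kappa$. Since $\delta$ was arbitrary, we have proved
$$\frac\theta{2m}(U-\lambda^*)\ge-o_p(1).\tag{4.13}$$

**The gap.** Let $u$ be the selected eigenvector attaining $U$. Fix $\rho\in(0,1)$. Let $B$ index its $\lfloor\rho m\rfloor$ coordinates of smallest modulus, and put $w=\|u_B\|^2$. The eigenvalue equation gives $H(u-u_B)=U(1-2w)+H(u_B)$. Hence
$$U(1-2w)\le wN_{|B|}+(1-w)N_{m-|B|}.$$
By (4.7) and (4.13), $U=(2+o_p(1))\sqrt{mL}$, and
$$1-2w\le w\sqrt\rho+(1-w)\sqrt{1-\rho}+o_p(1).$$
Since $\sqrt{1-\rho}\le1-\rho/2$, this yields $w(1+2\sqrt\rho)\ge\rho/2-o_p(1)$. Every coordinate outside $B$ therefore satisfies
$$mu_j^2\ge\frac{mw}{|B|}\ge\frac1{2(1+2\sqrt\rho)}-o_p(1).$$
Put $\chi(y)=(1/2-y^2)_+$. As $\rho$ is arbitrary, $\int\chi\,d\mu_u=o_p(1)$.

**The upper bound and the limit law.** Fix a bounded Lipschitz function $\varphi$ and a real number $r$. Apply Lemma 3 with $\psi=r\varphi-D\chi$, where $D>0$ is fixed. As $D\to\infty$, dominated convergence gives $\Gamma(\psi)\to\log\int e^{r\varphi}d\mu_\kappa$. Since $\int\chi\,d\mu_u=o_p(1)$, we conclude that
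$$\frac\theta{2m}(U-\lambda^*)+r\int\varphi\,d\mu_u\le\log\int e^{r\varphi}\,d\mu_\kappa+o_p(1).\tag{4.14}$$

With $r=0$, this and (4.13) give $U=\lambda^*+o_p(m/\theta)$. By (4.1), this is (3.2) for the two choices of $\sigma$.

The first term of (4.14) is now $o_p(1)$. Divide by $|r|$ and let $r\to0$ from each side. We obtain $\int\varphi\,d\mu_u\to\int\varphi\,d\mu_\kappa$ in probability, which is (3.1). ∎

### 4.2 Proof of Theorem 3

Since $-\tilde W$ has the same law as $\tilde W$, it suffices to treat the maximum. If $\eta=2$, let $x_{11}$ be standard normal. Otherwise, let it take each of the values $\pm\sqrt{1+\eta}$ with probability $1/(2+2\eta)$, and the value $0$ with the remaining probability. Then $\operatorname{var}(x_{11}^2)=\eta$. For fixed $p$, the central limit theorem gives $(W-nI_p)/\sqrt n\Rightarrow\tilde W$ as $n\to\infty$.

For a symmetric matrix $M$, let $U(M)$ be the maximum of $u^\top Mu$ over $m$-sparse unit vectors. Fix $\varepsilon>0$ and a bounded Lipschitz function $\varphi$. Let $\mathcal F_p$ be the set of $M$ such that:

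- $U(M)\ge0$ and $|U(M)^2/(4m)-\mathcal L-c_\kappa|\le\varepsilon$;
- some maximizer $u$ satisfies $|\int\varphi\,d\mu_{\pm u}-\int\varphi\,d\mu_\kappa|\le\varepsilon$ for both signs.

This set is closed, by compactness of the set of sparse unit vectors. By the portmanteau theorem, we can choose $n=n(p)\ge p^4$ so that
$$\mathbb P(\tilde W\in\mathcal F_p)\ge\mathbb P\big((W-nI_p)/\sqrt n\in\mathcal F_p\big)-1/p.$$
For this choice, $J(\lambda)=\lambda^2/4+o(1)$ when $\lambda=O(\sqrt{mL})$. The right side tends to one by Theorems 1 and 2.

Finally, $U$ is convex and hence differentiable almost everywhere. Every maximizer $u$ gives a subgradient $uu^\top$. Since $\tilde W$ has a density, its maximizer is almost surely unique up to sign. So the maximizer in the definition of $\mathcal F_p$ is $\pm u^+$. ∎

### 4.3 Proofs of Corollaries 1 and 2

For Corollary 1, Theorem 3 gives
$$\frac{\tilde T_{m,p}^2}{4m}-\log p=\log\frac{e^{c_0}\sqrt L}m+o_p(1),$$
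and the same holds for $\tilde V_{m,p}$. We always have $L\le\log p$, and $L\sim\log p$ when $m=O(\sqrt{\log p})$. This proves the dichotomy. If $m\log^3p=o(n)$, then
$$\frac nm\,\mathcal I\Big(1\pm2\sqrt{\frac{m\log p}n}\Big)=\log p+o(1),$$
so the Wishart statement follows in the same way from Theorem 1.

For Corollary 2, take any sequence $\alpha_i\to0$ and put $m_i=\lfloor\alpha_ip_i\rfloor$. Choose $p_i\ge i$ so large that $m_i\ge\sqrt{p_i}$ and
$$\mathbb P\Big(\Big|\frac{\tilde T_{m_i,p_i}^2}{4m_i}-\frac{\mathcal E(\alpha_i)^2}{4\alpha_i}\Big|>\frac1i\Big)\le\frac1i.$$
Theorem 3 applies along this sequence with $\kappa=0$, and $\log(p_i/m_i)=\log(1/\alpha_i)+o(1)$. The expansion follows. ∎
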